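# A Hold-Out Proof of the Risk Bound for Adversarial Multiclass Learning under Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the risk bound of Mazzetto, Cousins, Sam, Bach, and Upfal (2021) for multiclass learning from arbitrarily correlated weak supervision sources. The original proof invokes the Rademacher uniform convergence theorem, which rests on symmetrization with a ghost sample and on martingale concentration. We replace both steps with one cancellation, after which the points with a positive Rademacher sign act as a hold-out set. The only concentration tool left is Hoeffding's lemma for a single bounded variable, whose proof we include. The argument halves both explicit constants of the original bound and makes its remainder term explicit. For general feasible sets, none of the three resulting constants can be lowered.

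## 1. Introduction

Accurate classifiers often need more labeled data than is available. *Weak supervision* substitutes cheaper signals, such as heuristic rules or models built for other tasks. These sources can err together in unknown ways, so it is valuable to have guarantees that do not depend on a model of their errors.

Mazzetto et al. (2021) obtain such a guarantee with an adversarial method. The weak sources determine a set $\mathcal Y$ of feasible labelings of $m$ unlabeled points, and the learner picks a parameter $\hat\theta$ whose worst empirical risk over $\mathcal Y$ is smallest. Their main statistical result (Theorem 8 of that paper) concerns a loss with values in $[0,B]$. It states that, when the true labeling is feasible, with probability at least $1-\delta$,

$$
R(\hat\theta)\le R(\theta^*)+B D_{\mathcal Y}+4\sup_{Y\in\mathcal Y}\hat{\mathfrak R}_m(Y)+O\!\left(B\sqrt{\frac{\ln(1/\delta)}{m}}\right). \tag{1}
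$$

Here $R$ is the risk, $\theta^*$ minimizes $R$, $D_{\mathcal Y}$ is the average diameter of $\mathcal Y$, and $\hat{\mathfrak R}_m$ is the empirical Rademacher average of the loss class.

The diameter term comes from a brief deterministic comparison. The difficulty lies in passing from empirical to true risk for a classifier that was chosen using the sample. The original proof does this by citing the Rademacher uniform convergence theorem, once for $\hat\theta$ and once for $\theta^*$.

In this paper, we prove (1) without that theorem or the machinery behind it. In a Rademacher sum, replace each loss that carries a plus sign by its expectation. On average over the signs, the new sum is proportional to the generalization gap. For any fixed signs, it no longer involves the positively signed points, so those points are an independent test set for whichever classifier maximizes it. The bound follows from these two facts.

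**Contributions.** Our results are the following.

1. We prove (1) from Hoeffding's lemma and the inequalities of Jensen and Markov. The proof uses no ghost sample, bounded-differences inequality, martingale, or union bound (§4.1).

2. The same proof gives a stronger statement. The last three terms of (1) become $\frac B2D_{\mathcal Y}$, twice the Rademacher average at the true labeling, and $B\sqrt{2\ln(1/\delta)/m}$. Approximate minimizers are also covered (§4.1).

3. We show that the constants $\frac12$, $2$, and $\sqrt2$ in this statement are each optimal (§4.2).

## 2. Related Work

Minimax aggregation of weak classifiers was studied for binary labels by Balsubramani & Freund (2015), and Arachie & Huang (2019) used adversarial labelings to train parametric models. Mazzetto et al. (2021) supplied computational and statistical guarantees in the multiclass case. We keep their formulation and their deterministic comparison of empirical risks. Later, An & Dasgupta (2024) analyzed the transductive problem under log loss. Wang & Chau (2026) used uniform convergence to prove a related bound for set-valued labels, with the diameter measured in total variation.

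Rademacher risk bounds go back to Koltchinskii (2001), Bartlett et al. (2002), and Bartlett & Mendelson (2002). The usual proof (Mitzenmacher & Upfal, 2017, Chapter 14; Mohri et al., 2018, Theorem 3.3) introduces an independent ghost sample and symmetrizes to obtain a bound in expectation. It then applies the inequality of McDiarmid (1989) to the largest deviation and again to the empirical Rademacher average. That inequality is itself proved by applying Hoeffding's lemma along a Doob martingale. Recent expositions and formalizations also proceed by symmetrization and bounded differences (Sonoda et al., 2025; Bandeira et al., 2026).

Two economies in this route are known. The uses of McDiarmid's inequality can be merged by applying it to one combined statistic. The fixed comparator $\theta^*$ can also be handled without a uniform bound, which turns the factor $4$ into $2$ (Shalev-Shwartz & Ben-David, 2014, Theorem 26.5). Even with both, the proof needs the ghost sample, the verification of bounded differences, and the martingale inequality. Our argument removes all three.

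The closest technique comes from cross-validation. Hoeffding (1963, §5) used Jensen's inequality to bound the exponential moment of an average of dependent sums. Blum et al. (1999) used convexity to compare cross-validation with a single hold-out set. Cornec (2010) combined Jensen's inequality with Hoeffding's lemma on the test part of a random split, as we do, and bounded the remaining terms by Vapnik–Chervonenkis theory. Viewing Rademacher signs as a random split is also familiar from the maximum discrepancy (Bartlett et al., 2002; Bartlett & Mendelson, 2002). Our addition is inequality (7), which bounds the uniform deviation on every sample by the empirical Rademacher average plus a hold-out term. We are not aware of an earlier proof along these lines.

## 3. Preliminaries

This section fixes notation. Appendix A contains the proofs of all our statements.

The $k$ classes are identified with the standard basis vectors $e_1,\dots,e_k$ of $\mathbb R^k$. The pairs $(x_1,y_1^*),\dots,(x_m,y_m^*)$ are i.i.d. in $\mathcal X\times\{e_1,\dots,e_k\}$. The learner sees the points $x_j$, but not their *true labeling* $Y^*=[y_1^*,\dots,y_m^*]$. More generally, a *labeling* is a matrix $Y=[y_1,\dots,y_m]$ whose columns are probability vectors in $\mathbb R^k$.

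Fix a hypothesis class $\{h_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^d$, and a loss with $\ell(h_\theta(x),e_c)\in[0,B]$, where $B>0$. The loss extends to probability vectors by $\ell(h_\theta(x),y)\doteq\sum_c y_c\,\ell(h_\theta(x),e_c)$. The loss on the $j$-th example, the *risk*, and the *empirical risk* under a labeling $Y$ are

$$
\ell_j(\theta)\doteq\ell(h_\theta(x_j),y_j^*),\qquad
R(\theta)\doteq\mathbb E\,\ell_1(\theta),\qquad
\hat R(\theta;Y)\doteq\frac1m\sum_{j=1}^m\ell(h_\theta(x_j),y_j).
$$

We write $\mathbb E$ for expectation over the sample, and $\mathbb E_\sigma$ for the uniform average over $\sigma\in\{-1,1\}^m$. The *empirical Rademacher average* is

$$
\hat{\mathfrak R}_m(Y)\doteq\mathbb E_\sigma\sup_{\theta\in\Theta}\frac1m\sum_{j=1}^m\sigma_j\,\ell(h_\theta(x_j),y_j).
$$

We follow the usual convention that suprema over $\Theta$ are measurable. This is automatic if $\Theta$ is countable or the loss is continuous in $\theta$.

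## 4. Learning Algorithm

Let $\mathcal Y$ be a nonempty set of labelings, called *feasible*. Mazzetto et al. (2021) define it by linear constraints estimated from a small labeled sample. For the risk bound, we allow any set, with any dependence on the data. Its *average diameter* is

$$
D_{\mathcal Y}\doteq\sup_{Y',Y''\in\mathcal Y}\frac1m\sum_{j=1}^m\|y_j'-y_j''\|_1 .
$$

The learner minimizes over $\Theta$ the adversarial objective

$$
f(\theta)\doteq\sup_{Y\in\mathcal Y}\hat R(\theta;Y). \tag{2}
$$

We call $\hat\theta$ an *$\varepsilon$-minimizer* if $f(\hat\theta)\le\inf_\Theta f+\varepsilon$.

For convex losses, Theorem 5 of Mazzetto et al. (2021) finds such a point by the subgradient method (Shor, 1985). Start from $\theta_0\in\Theta$ and fix a step size $\eta>0$. At step $i$, choose $Y_i\in\mathcal Y$ attaining $f(\theta_i)$ and a subgradient $v_i$ of $\hat R(\cdot\,;Y_i)$ at $\theta_i$. Let $\theta_{i+1}$ be the Euclidean projection of $\theta_i-\eta v_i$ onto $\Theta$. We record the classical guarantee for completeness. It plays no part in the proof of the risk bound.

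**Proposition 1** (Optimization Error)**.** *Let $\mathcal Y$ be closed, and let $\Theta$ be closed and convex with Euclidean diameter $\rho$. Suppose that the loss is convex in $\theta$ and that $\|v_i\|_2\le L$ for all $i$, as happens when it is convex and $L$-Lipschitz on a neighborhood of $\Theta$. Then the point with the smallest objective among $\theta_0,\dots,\theta_N$ is an $\varepsilon$-minimizer for*

$$
\varepsilon=\frac{\rho^2+L^2\eta^2N}{2\eta N}.
$$

### 4.1. Statistical Learning Guarantees

From here on, we assume neither convexity nor Lipschitz continuity. We need one elementary fact about a single random variable, due to Hoeffding (1963).

**Lemma 2** (Hoeffding's Lemma)**.** *If $Z$ has mean zero and takes values in an interval of length $B$, then $\mathbb E\,e^{tZ}\le e^{t^2B^2/8}$ for all real $t$.*

The next lemma is proved by the hold-out argument. It treats the learned classifier and the comparator together, so there is only one failure event.

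**Lemma 3** (Excess Risk Deviation)**.** *Fix $\theta^*\in\Theta$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies*

$$
R(\theta)-R(\theta^*)\le\hat R(\theta;Y^*)-\hat R(\theta^*;Y^*)+2\hat{\mathfrak R}_m(Y^*)+B\sqrt{\frac{2\ln(1/\delta)}{m}}. \tag{3}
$$

When the true labeling is feasible, the empirical difference in (3) is at most $\varepsilon+\frac B2D_{\mathcal Y}$ at any $\varepsilon$-minimizer. This gives the main theorem.

**Theorem 4** (Adversarial Risk Bound with Explicit Constants)**.** *Fix $\theta^*\in\Theta$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for every set of labelings $\mathcal Y$ that contains $Y^*$, every $\varepsilon\ge0$, and every $\varepsilon$-minimizer $\hat\theta$ of (2):*

$$
R(\hat\theta)\le R(\theta^*)+\varepsilon+\frac B2D_{\mathcal Y}+2\hat{\mathfrak R}_m(Y^*)+B\sqrt{\frac{2\ln(1/\delta)}{m}}. \tag{4}
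$$

To recover (1), take $\varepsilon=0$ and let $\theta^*$ minimize the risk. Since $Y^*\in\mathcal Y$, we have $0\le\hat{\mathfrak R}_m(Y^*)\le\sup_{Y\in\mathcal Y}\hat{\mathfrak R}_m(Y)$, so (4) implies (1) term by term.

Feasibility of $Y^*$ is itself a random event, but the event in Theorem 4 does not depend on how $\mathcal Y$ is built. For any construction that contains $Y^*$ with probability at least $1-\delta'$, the bound therefore holds with probability at least $1-\delta-\delta'$.

### 4.2. Optimality of the Constants

The shorter proof loses nothing in the constants. The next statement concerns the generality of Theorem 4, in which the feasible set and the choice among minimizers are arbitrary. Particular constructions of $\mathcal Y$ may admit better bounds.

**Proposition 5** (Lower Bounds on the Constants)**.** *Let $a_1,a_2,a_3\ge0$ be absolute constants such that Theorem 4, for $\varepsilon=0$, holds with (4) replaced by*

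$$
R(\hat\theta)\le R(\theta^*)+a_1BD_{\mathcal Y}+a_2\hat{\mathfrak R}_m(Y^*)+a_3B\sqrt{\frac{\ln(1/\delta)}{m}} .
$$

*Then $a_1\ge\frac12$, $a_2\ge2$, and $a_3\ge\sqrt2$.*

## 5. Conclusion

The risk bound for adversarial multiclass learning follows from a deterministic comparison and a hold-out estimate. The Rademacher signs already divide the sample into two independent parts, so no second sample is needed, and concentration is applied only to sums of independent variables. The resulting bound is fully explicit and has optimal constants for general feasible sets.

## A. Deferred proofs

The proofs of Lemma 2, Lemma 3, and Theorem 4 together form the complete proof of the risk bound.

**Proof of Proposition 1.** For any $\theta\in\Theta$,

$$
f(\theta_i)-f(\theta)\le\hat R(\theta_i;Y_i)-\hat R(\theta;Y_i)\le v_i^\top(\theta_i-\theta)
\le\frac{\|\theta_i-\theta\|_2^2-\|\theta_{i+1}-\theta\|_2^2}{2\eta}+\frac{\eta L^2}{2}.
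$$

The first step uses the choice of $Y_i$, and the second is the subgradient inequality. The third follows by squaring the projection inequality $\|\theta_{i+1}-\theta\|_2\le\|\theta_i-\eta v_i-\theta\|_2$. Average over $i=0,\dots,N-1$ and telescope. ∎

**Proof of Lemma 2.** This is the standard argument. The function $\psi(t)=\ln\mathbb E\,e^{tZ}$ satisfies $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $Z$ under the law reweighted by $e^{tZ-\psi(t)}$. This variance is at most $B^2/4$, because $Z$ stays within $B/2$ of the midpoint of its interval. Taylor's theorem gives $\psi(t)\le t^2B^2/8$. ∎

**Proof of Lemma 3.** For $\sigma\in\{-1,1\}^m$, let $I=\{j:\sigma_j=1\}$ and define

$$
S_\sigma(\theta)\doteq\sum_{j=1}^m\sigma_j\ell_j(\theta),\qquad
T_\sigma(\theta)\doteq S_\sigma(\theta)+\underbrace{\sum_{j\in I}\big(R(\theta)-\ell_j(\theta)\big)}_{U_\sigma(\theta)}+\underbrace{\sum_{j\notin I}\big(\ell_j(\theta^*)-R(\theta^*)\big)}_{V_\sigma}. \tag{5}
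$$

The losses $\ell_j(\theta)$ with $j\in I$ cancel, so *$T_\sigma(\theta)$ does not depend on the examples indexed by $I$*. Let $W_\sigma\doteq\sup_\theta T_\sigma(\theta)-\sup_\theta S_\sigma(\theta)$.

*First fix the sample and average over the signs.* We have $\mathbb E_\sigma S_\sigma(\theta)=0$, and each index lies in $I$ with probability $\frac12$. Thus, for every $\theta$,

$$
\begin{aligned}
\frac m2\Big(R(\theta)-\hat R(\theta;Y^*)+\hat R(\theta^*;Y^*)-R(\theta^*)\Big)=\mathbb E_\sigma T_\sigma(\theta),
\end{aligned} \tag{6}
$$

and, by the definition of $W_\sigma$,

$$
\mathbb E_\sigma T_\sigma(\theta)\le m\,\hat{\mathfrak R}_m(Y^*)+\mathbb E_\sigma W_\sigma . \tag{7}
$$

*Now fix the signs and average over the sample.* Let $t>0$, and let $\mathbb E_I$ integrate over the examples indexed by $I$, with the others held fixed. Both $T_\sigma(\theta)$ and $V_\sigma$ are constants for $\mathbb E_I$, so

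$$
\begin{aligned}
\mathbb E_I\,e^{tW_\sigma}
&=\sup_\theta\; e^{tT_\sigma(\theta)}\;\mathbb E_I\,e^{-t\sup_{\theta'}S_\sigma(\theta')}\\
&\le\sup_\theta\;\mathbb E_I\,e^{t(T_\sigma(\theta)-S_\sigma(\theta))}
\;=\;e^{tV_\sigma}\sup_\theta\,\mathbb E_I\,e^{tU_\sigma(\theta)}
\;\le\;e^{tV_\sigma}\,e^{|I|t^2B^2/8}.
\end{aligned}
$$

The last step applies Lemma 2, for each fixed $\theta$, to the $|I|$ independent terms of $U_\sigma(\theta)$. Integrating over the remaining examples and applying Lemma 2 to the $m-|I|$ independent terms of $V_\sigma$ gives $\mathbb E\,e^{tW_\sigma}\le e^{mt^2B^2/8}$.

Take $u=B\sqrt{m\ln(1/\delta)/2}$ and $t=4u/(mB^2)$. By the inequalities of Markov and Jensen,

$$
\mathbb P\big(\mathbb E_\sigma W_\sigma>u\big)\le e^{-tu}\,\mathbb E\,e^{t\,\mathbb E_\sigma W_\sigma}\le e^{-tu}\,\mathbb E_\sigma\mathbb E\,e^{tW_\sigma}\le e^{-tu+mt^2B^2/8}=\delta .
$$

When $\mathbb E_\sigma W_\sigma\le u$, combining (6) with (7) and dividing by $m/2$ gives (3) for every $\theta$. ∎

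**Proof of Theorem 4.** Suppose that $Y^*\in\mathcal Y$, and let $Y\in\mathcal Y$. The entries of $y_j-y_j^*$ sum to zero, so we may subtract $B/2$ from each loss:

$$
\hat R(\theta^*;Y)-\hat R(\theta^*;Y^*)=\frac1m\sum_{j=1}^m\sum_{c=1}^k\Big(\ell(h_{\theta^*}(x_j),e_c)-\frac B2\Big)\big(y_{j,c}-y^*_{j,c}\big)\le\frac B2D_{\mathcal Y}.
$$

As in Mazzetto et al. (2021), feasibility of $Y^*$ and the choice of $\hat\theta$ now give

$$
\hat R(\hat\theta;Y^*)\le f(\hat\theta)\le f(\theta^*)+\varepsilon\le\hat R(\theta^*;Y^*)+\frac B2D_{\mathcal Y}+\varepsilon .
$$

On the event of Lemma 3, substituting this into (3) with $\theta=\hat\theta$ yields (4). ∎

**Proof of Proposition 5.** We use $k=2$, the zero–one loss with $B=1$, and a risk minimizer $\theta^*$. For the class consisting of the two constant classifiers, the identity $\max(p,q)=\frac12(p+q+|p-q|)$ gives

$$
\hat{\mathfrak R}_m(Y^*)=\frac1{2m}\,\mathbb E_\sigma\Big|\sum_{j=1}^m\sigma_j\Big|\le\frac1{2\sqrt m}.
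$$

*The constant $a_1$.* Take the two constant classifiers, let the label always be $e_1$, and let $\mathcal Y$ contain all labelings. Then $D_{\mathcal Y}=2$, and both classifiers have objective $1$. The classifier that always errs is therefore a minimizer, with excess risk $1$. Taking $\delta=\frac12$ and $m\to\infty$ gives $1\le2a_1$.

*The constant $a_2$.* Let $x$ be uniform on $m^2$ points, let the label always be $e_1$, and take all maps from these points to $\{e_1,e_2\}$ as the class. Set $\mathcal Y=\{Y^*\}$. The classifier that is correct exactly on the sampled points is a minimizer, with excess risk at least $1-1/m$. Also, $S_\sigma(\theta)\le|I|$ in (5), so $\hat{\mathfrak R}_m(Y^*)\le\frac12$. Taking $\delta=\frac12$ and $m\to\infty$ gives $1\le a_2/2$.

*The constant $a_3$.* Take the two constant classifiers and $\mathcal Y=\{Y^*\}$. Fix $s>0$, and for $m>s^2$ let the label be $e_1$ with probability $\frac12+\frac{s}{2\sqrt m}$. The worse classifier has excess risk $s/\sqrt m$, and it is a minimizer whenever at most half of the labels are $e_1$. By the central limit theorem, the probability of this event tends to $\Phi(-s)$, where $\Phi$ is the standard normal distribution function. Taking $\delta=\Phi(-s)/2$ and $m$ large forces

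$$
s\le\frac{a_2}{2}+a_3\sqrt{\ln\frac{2}{\Phi(-s)}} .
$$

As $s\to\infty$, the logarithm is asymptotic to $s^2/2$. Hence $a_3\ge\sqrt2$. ∎
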